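# Two Pure Equilibria and Infinitely Many Mixed Ones in a Curved Course

Claude

*Autonomous unpublished manuscript*

**Abstract.** A professor gives each of $n\ge2$ students the same number of free points whenever this is needed to lift the class average to a target $m$. For Cobb-Douglas students, Garivaltis (2021) showed that the pure Nash equilibria form a chain with at most $n+2$ members. We prove that the sharp bound is two, and that it holds for arbitrary heterogeneous smooth preferences satisfying strict normality and standard boundary conditions. There are two pure equilibria precisely when $m$ lies in a window $[m_-,m_+]$. Outside the window, the equilibrium is unique even among correlated equilibria. Strictly inside it, there is always a third equilibrium, in mixed strategies. For Cobb-Douglas students, we give the window and the pure equilibria in closed form, along with a formula that predicts every grade in every correlated equilibrium to within $2/n$. The total number of equilibria, however, has no bound. If two Cobb-Douglas students have equal ability, and any other students have ability sufficiently close to $100\%$, then some target produces infinitely many Nash equilibria.

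> "It is the interest of every man to live as much at his ease as he can."
>
> Adam Smith

## 1. A Classroom with Normal Preferences.

Each of $n\ge2$ students chooses an effort $x_i\in[0,1]$. Given the target $m\in(0,1)$ and the mean effort $\overline x$, the *curve* is $c=(m-\overline x)_+$. Student $i$ receives the grade $G_i=x_i+c$ and the leisure $L_i=1-x_i$, and maximizes the expected value of $u_i(G_i,L_i)$. We assume throughout that preferences are normal, in the following sense.

**Definition 1 (Normal Preferences).** The utility $u_i$ is continuous on $\mathbb R_+\times[0,1]$, and it is $C^1$ with positive partials on $(0,\infty)\times(0,1]$. The marginal rate of substitution $\rho_i:=\partial_Lu_i/\partial_Gu_i$ is strictly increasing in $G$ and strictly decreasing in $L$. It tends to $0$ as $G\to0$ with $L$ fixed, and to $\infty$ as $L\to0$ with $G$ fixed.

The game is due to Garivaltis (2021), who treated the Cobb-Douglas case $u_i=G^{\alpha_i}L^{1-\alpha_i}$. He found $n+2$ types of pure equilibrium: an uncurved one, and a curved one with $k$ no-shows (zero efforts) for each $k=0,\dots,n$. His structure theorem (Theorem 7) orders those that coexist, and he bounds their number by $n+2$. We know of no later improvement. Theorem 1 below shows that two curved equilibria never coexist, for any normal preferences. Theorems 2 and 3 then address the mixed and correlated equilibria.

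Put $p:=(n-1)/n$, and call $t_i(x):=nm-\sum_{j\ne i}x_j$ the *shortfall* faced by student $i$. The difference
$$t_i(x)-x_i=n(m-\overline x)\tag{1}$$
is the same for all students. For a scalar effort $x$, define
$$A_i(x):=u_i(x,1-x),\qquad B_i(x,t):=u_i(px+t/n,\,1-x)\quad(t\ge0).$$
The payoff $U_i(x,t)$ against a shortfall $t$ is $A_i(x)$ if $x\ge t$, and $B_i(x,t)$ if $x\le t$. For $t\ge0$ we have $U_i=\max(A_i,B_i)$.

Along either budget line, $\rho_i$ increases strictly with $x$. The derivatives $A_i'$ and $\partial_xB_i$ have the signs of $1-\rho_i$ and $p-\rho_i$, so both functions are strictly single-peaked in $x$. The maximizer $\alpha_i\in(0,1)$ of $A_i$ is the student's *ability*. The maximizer $r_i(t)\in[0,1)$ of $B_i(\cdot,t)$ is continuous and nonincreasing in $t$, with $r_i(0)>0$. Also, $U_i(\cdot,t)$ decreases strictly on $[\alpha_i,1]$, because $G\ge x>\alpha_i$ implies $\rho_i(G,1-x)>1$.

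**Lemma 1 (Best Replies).** *There is a number $\tau_i$, with $r_i(\tau_i)<\tau_i<\alpha_i$, such that the best reply is $\alpha_i$ for $t<\tau_i$ and $r_i(t)$ for $t>\tau_i$. At $t=\tau_i$, the best replies are exactly these two efforts.*

*Proof.* The value $B_i^*(t):=B_i(r_i(t),t)$ is continuous and strictly increasing. We have $B_i^*(0)<A_i(r_i(0))\le A_i(\alpha_i)$. We also have $B_i^*(\alpha_i)>B_i(\alpha_i,\alpha_i)=A_i(\alpha_i)$, since $\rho_i(\alpha_i,1-\alpha_i)=1>p$. Hence $B_i^*(\tau_i)=A_i(\alpha_i)$ for a unique $\tau_i\in(0,\alpha_i)$, which gives the best replies.

If $r:=r_i(\tau_i)\ge\tau_i$, then $A_i(\alpha_i)=B_i(r,\tau_i)\le A_i(r)$, so $r=\alpha_i$. This is impossible, because $B_i(\alpha_i,\tau_i)<A_i(\alpha_i)$. ∎

Write $\underline R_i(t)$ and $\overline R_i(t)$ for the least and greatest best replies. Both are nonincreasing in $t$. In place of increasing differences, we use a single-crossing property (cf. Milgrom and Shannon 1994).

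**Lemma 2 (Single Crossing).** *Let $0\le x<x'<1$ and $\Delta(t):=U_i(x,t)-U_i(x',t)$. The sign of $\Delta$ is nondecreasing in $t$, and $\Delta$ has at most one zero in $[x,\infty)$. Consequently, against every $t\in[t',t'']$, an effort outside $[\underline R_i(t''),\overline R_i(t')]$ is strictly worse than the nearest endpoint of that interval.*

*Proof.* The function $\Delta$ is constant on $(-\infty,x]$ and strictly increasing on $[x,x']$. Suppose that $\Delta(t^\circ)=0$ for some $t^\circ\ge x'$. The two bundles are then joined by an indifference curve $G=g(L)$, $1-x'\le L\le1-x$, with $g'=-\rho_i$. Replacing $t^\circ$ by any $t\ge x'$ shifts both grades by $d=(t-t^\circ)/n$, and
$$\frac{d}{dL}u_i(g(L)+d,L)=\partial_Gu_i\cdot\big[\rho_i(g(L)+d,L)-\rho_i(g(L),L)\big]$$
has the sign of $d$. Thus $\Delta(t)$ has the sign of $t-t^\circ$ throughout $[x',\infty)$, which proves the first assertion.

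For the second, an effort in $(\overline R_i(t'),1)$ is strictly worse than $\overline R_i(t')$ at $t'$, and hence at every larger shortfall. The same follows for the effort $1$, which is worse than any effort in $(\alpha_i,1)$. Efforts below $\underline R_i(t'')$ are treated symmetrically. ∎

## 2. Counting the Equilibria.

We now express each student's effort as a function of the curve that he ends up receiving. This is the replacement-function method of Cornes and Hartley (2007). The use of normality to obtain uniqueness goes back to the public goods model of Bergstrom, Blume, and Varian (1986).

For $c\ge0$, the function $x\mapsto x-r_i(x+nc)$ is continuous and strictly increasing. It is nonpositive at $0$ and positive at $1$. Its unique zero $\xi_i(c)$ is continuous and nonincreasing in $c$.

**Lemma 3 (A Larger Curve Raises Every Grade).** *The grade $g_i(c):=c+\xi_i(c)$ is strictly increasing in $c$.*

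*Proof.* Since $px+(x+nc)/n=x+c$, the first order condition is $\rho_i(g_i(c),1-\xi_i(c))\ge p$, with equality if $\xi_i(c)>0$. Suppose that $c'>c$ and $g_i(c')\le g_i(c)$. Then $\xi_i(c)>\xi_i(c')\ge0$, and normality gives the contradiction
$$p=\rho_i\big(g_i(c),1-\xi_i(c)\big)>\rho_i\big(g_i(c'),1-\xi_i(c')\big)\ge p.\qquad∎$$

The mean grade $M(c):=\frac1n\sum_ig_i(c)$ is therefore continuous, strictly increasing, and unbounded. Set $c_i:=(\tau_i-r_i(\tau_i))/n>0$ and $c_*:=\max_ic_i$, and define
$$\boxed{m_-:=M(c_*),\qquad m_+:=\overline\alpha-\frac1n\max_i(\alpha_i-\tau_i).}$$

**Theorem 1 (At Most Two Pure Equilibria).** *Every class with normal preferences has $0<m_-<m_+<\overline\alpha$, and:*

1. *An uncurved pure equilibrium exists if and only if $m\le m_+$. It is unique, and equals $\alpha=(\alpha_1,\dots,\alpha_n)$.*
2. *A curved pure equilibrium exists if and only if $m\ge m_-$. It is unique, and equals $x^\circ:=\xi(M^{-1}(m))$.*

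*Thus there are exactly two pure equilibria for $m\in[m_-,m_+]$, and exactly one otherwise. When there are two, every student works strictly less and is at least as well off at $x^\circ$.*

*Proof.* By Lemma 1, a student who best replies has either $x_i=\alpha_i>t_i$ or $x_i=r_i(t_i)<t_i$. By (1), the same alternative holds for all students in an equilibrium.

In the first case the profile is $\alpha$. It is an equilibrium if and only if $n(m-\overline\alpha)+\alpha_i\le\tau_i$ for all $i$, that is, $m\le m_+$.

In the second case the curve $c$ is positive, and $x_i=r_i(x_i+nc)$. Hence $x=\xi(c)$ and $M(c)=m$, which determines $c$. Such a profile is an equilibrium if and only if $T_i(c):=\xi_i(c)+nc\ge\tau_i$ for all $i$. Now $T_i(c)=g_i(c)+(n-1)c$ is strictly increasing. Also $\xi_i(c_i)=r_i(\tau_i)$, so that $T_i(c_i)=\tau_i$. The condition is therefore $c\ge c_*$, that is, $m\ge m_-$.

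To compare the thresholds, note that $\xi_j(c_*)\le\xi_j(c_j)<\tau_j<\alpha_j$ for all $j$. If $i$ maximizes $c_i$ and $l$ maximizes $\alpha_l-\tau_l$, then
$$0<nm_-=\tau_i+\sum_{j\ne i}\xi_j(c_*)<\sum_j\tau_j<\tau_l+\sum_{j\ne l}\alpha_j=nm_+<n\overline\alpha.$$
Finally, $x_j^\circ\le\xi_j(c_*)<\alpha_j$, and student $j$ can always secure $A_j(\alpha_j)$ by playing $\alpha_j$. ∎

**Example 1 (Strict Normality Is Needed).** Let $n=3$, $m=1/9$, and $u_i=\sqrt G+L$, so that $\rho_i=2\sqrt G$ does not depend on leisure. At any common effort $x\in[0,1/12]$, we have $\rho_i=2/3=p$, and the payoff is $4/3-x\ge5/4=\max A_i$. This is a continuum of pure equilibria. It survives if we restore the boundary condition by bending the leisure term concavely downward on $L<1/2$.

To count mixed equilibria, we use the fixed point index (cf. McLennan 2018). Let $\Sigma$ be a compact convex subset of a Banach space, and let $\mathcal F:\Sigma\rightrightarrows\Sigma$ have a closed graph and nonempty convex values. Each relatively open set $O$ with no fixed point on its boundary has an integer index, with the following properties.

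- A constant map with value in $O$ has index $1$.
- The index is additive over disjoint open subsets that together contain all fixed points in $O$. It is $0$ if there are none.
- The index is invariant under homotopies (with closed graph and nonempty convex values) that have no fixed point on the boundary of $O$.

By a linear homotopy, the index is $1$ whenever $O$ is nonempty and convex and $\mathcal F(\overline O)\subseteq O$. This includes $O=\Sigma$. The theory applies to mixed best replies, since distribution functions embed the lotteries on $[0,1]$, with the weak topology, in $L^1[0,1]$.

A *correlated equilibrium* is a probability law on $[0,1]^n$ under which no student gains by replacing his effort with a measurable function of it. Every mixed Nash equilibrium is one.

**Theorem 2 (Mixed and Correlated Equilibria).** *For every class with normal preferences:*

1. *If $m\notin[m_-,m_+]$, the pure equilibrium is the only correlated equilibrium.*
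2. *If $m\in[m_-,m_+]$, every correlated equilibrium is supported in $\prod_i[x_i^\circ,\alpha_i]$.*
3. *If $m_-<m<m_+$, there is a Nash equilibrium that is not pure.*
4. *If $m=m_+$, the two pure equilibria are the only Nash equilibria. For Cobb-Douglas students, the same holds at $m=m_-$.*

*Proof. Parts 1 and 2.* We combine Theorem 1 with the iteration of Milgrom and Roberts (1990), which also appears in Garivaltis (2021, Corollary 2). Starting from $z^0=(0,\dots,0)$ and $y^0=(1,\dots,1)$, let
$$z_i^{h+1}=\underline R_i(t_i(z^h)),\qquad y_i^{h+1}=\overline R_i(t_i(y^h)).$$
Both sequences are monotone, and their limits are pure equilibria by continuity of the payoffs. A correlated equilibrium supported in $[z^h,y^h]$ is supported in $[z^{h+1},y^{h+1}]$. Otherwise, by Lemma 2, some student would gain by projecting his effort onto $[z_i^{h+1},y_i^{h+1}]$. Now let $h\to\infty$ and apply Theorem 1.

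*Part 3.* We use the three-fixed-point argument (cf. Amann 1976). We first enclose each pure equilibrium in an arbitrarily small open box $\prod_i(a_i,b_i)\subset\mathbb R^n$ such that
$$a_i<\underline R_i(t_i(a)),\qquad \overline R_i(t_i(b))<b_i\qquad\text{for all }i.\tag{2}$$
Any small box around $\alpha$ will do, since $t_i(\alpha)<\tau_i$. For $x^\circ=\xi(c)$, choose $c_*<c'<c<c''$ close to $c$, and put $b_i=\xi_i(c')+\delta$ and $a_i=\xi_i(c'')-\delta$. Because $M(c')<m<M(c'')$, a small $\delta>0$ gives $t_i(b)>T_i(c')$ and $t_i(a)<T_i(c'')$. The unique best replies to $T_i(c')$ and $T_i(c'')$ are $\xi_i(c')$ and $\xi_i(c'')$, so (2) follows.

By Lemma 2, all best replies to mixed profiles supported in the closed box lie in the open box. Let $O$ be the open convex set of mixed profiles in which each student $i$ gives $(a_i,b_i)$ probability greater than $1-\eta$. By compactness and continuity, for small $\eta$ all best replies to profiles in $\overline O$ still lie in the open box. Hence $O$ has index $1$.

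With disjoint boxes and $\eta<1/2$, the two sets so obtained are disjoint. The total index is $1$, so some equilibrium lies outside both. By Theorem 1, it is not pure.

*Part 4.* Consider a Nash equilibrium that is not pure, and now let $a_i$ and $b_i$ be the least and greatest points of student $i$'s support. We claim that
$$\overline a<m<\overline b.\tag{3}$$
If $\overline a\ge m$, each support point $x$ earns $A_i(x)$, so it must equal $\alpha_i$, and the equilibrium is pure. If $\overline b\le m$, put $c=m-\overline b$ and $c'=m-\overline a>c$. Each support point $x$ earns $\mathbb EB_i(x,t_i)$, and any effort earns at least this expression. Single-peakedness then gives $b_i\le r_i(b_i+nc)$ and $a_i\ge r_i(a_i+nc')$. Thus $b_i\le\xi_i(c)$ and $a_i\ge\xi_i(c')$. Averaging yields $M(c')\le m\le M(c)$, contrary to Lemma 3. This proves (3).

Suppose that $m=m_+$, and choose $i$ with $t_i(\alpha)=\tau_i$. By Part 2, $t_i\ge\tau_i$ almost surely. By (3), $b_i>t_i(b)\ge\tau_i>r_i(\tau_i)$. Lemma 2 shows that $b_i$ is strictly worse than $r_i(\tau_i)$ whenever $t_i>\tau_i$, and it is no better at $\tau_i$. So $t_i=\tau_i$ almost surely. Hence every $j\ne i$ plays $\alpha_j$, while $i$ mixes between $r_i(\tau_i)$ and $\alpha_i$. Student $j$'s marginal payoff is negative in the first event and zero in the second, a contradiction.

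Suppose that $m=m_-$ and preferences are Cobb-Douglas. Choose $i$ with $t_i(x^\circ)=\tau_i$. Now $t_i\le\tau_i$ almost surely, and $a_i<t_i(a)\le\tau_i<\alpha_i$. By Lemma 1, $a_i$ can be optimal only if $t_i=\tau_i$ almost surely. Hence every $j\ne i$ plays $x_j^\circ$, while $i$ again mixes between $r_i(\tau_i)$ and $\alpha_i$. If $x_j^\circ>0$, then $j$'s marginal payoff is zero in the first event and positive in the second. If $x_j^\circ=0$, it is finite in the first event and $+\infty$ in the second. In both cases $j$ gains by working more. ∎

**Corollary 1 (Closed Forms).** *For Cobb-Douglas students, put*
$$\beta_i:=\frac{(n-1)\alpha_i}{n-\alpha_i},\qquad \lambda_*:=\max_i\,p^{-\alpha_i}\Big(1-\frac{\alpha_i}{n}\Big).$$
*Then $\tau_i=(n-1)(p^{-\alpha_i}-1)$, which gives $m_+$, and $m_-=\frac1n\sum_i\max(\lambda_*-1,\beta_i\lambda_*)$. For $m\ge m_-$, the curved equilibrium has curve $\lambda-1$ and grades $\max(\lambda-1,\beta_i\lambda)$, where*
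$$\boxed{\lambda=\min_{0\le k\le n}\frac{nm+k}{k+\sum_{i>k}\beta_{(i)}}}\tag{4}$$
*and $\beta_{(1)}\le\dots\le\beta_{(n)}$ are the order statistics.*

*Proof.* Here $\rho_i=(1-\alpha_i)G/(\alpha_iL)$, so
$$r_i(t)=\Big(\alpha_i-\frac{(1-\alpha_i)t}{n-1}\Big)_+,\qquad g_i(c)=\max\big(c,\beta_i(1+c)\big).\tag{5}$$
For $0\le t\le\alpha_i$, the bundle chosen at $r_i(t)$ is $\big(1+\frac t{n-1}\big)(p\alpha_i,1-\alpha_i)$. Its utility equals $A_i(\alpha_i)$ when $1+\frac t{n-1}=p^{-\alpha_i}$, which gives $\tau_i$. Adding the two coordinates gives $1+c_i=p^{-\alpha_i}(1-\alpha_i/n)$, and hence $m_-$. Lastly,
$$nM(\lambda-1)=\max_k\Big[k(\lambda-1)+\lambda\sum_{i>k}\beta_{(i)}\Big].$$
A maximum of increasing affine functions reaches $nm$ when the first of them does. This is (4). ∎

**Example 2 (A Correction).** The existence criterion for no-show equilibria in Garivaltis (2021, Corollary 5) needs the extra condition $m\ge m_-$. For $(\alpha_1,\alpha_2,m)=(0.05,0.5,0.2)$, that criterion accepts the profile $(0,0.3)$. But student 2 earns $\sqrt{0.35\cdot0.7}<1/2$ there, and can earn $1/2$ with the effort $1/2$.

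The Grade Inflation Theorem of Garivaltis (2021, Corollary 4) describes the curved interior equilibrium as $n\to\infty$. We can now cover every equilibrium of every finite class.

**Corollary 2 (Grade Inflation in a Finite Class).** *For Cobb-Douglas students, let*
$$\Lambda:=\max\Big(1,\ \min_{0\le k\le n}\frac{nm+k}{k+\sum_{i>k}\alpha_{(i)}}\Big).$$
*In every correlated equilibrium, almost surely and for all $i$,*
$$\boxed{\big|G_i-\max(\Lambda-1,\Lambda\alpha_i)\big|\le\frac2n.}$$

*Proof.* Put $L_i^0:=\min(1,\Lambda(1-\alpha_i))$. We claim that
$$\Lambda\le1+c\le\Lambda/p,\qquad L_i^0\le L_i\le L_i^0/p^2.\tag{6}$$
At a curved pure equilibrium, the first pair of bounds follows from (4), since $\lambda>1$ and $p\alpha_i\le\beta_i\le\alpha_i$. The second pair follows from $L_i=\min(1,\lambda(1-\beta_i))$ and $1-\alpha_i\le1-\beta_i\le(1-\alpha_i)/p$. At an uncurved pure equilibrium we have $m<\overline\alpha$, so $\Lambda=1$ and (6) is immediate.

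Since $c$ and $L_i$ are monotone in the effort profile, Theorem 2 extends (6) to all correlated equilibria. Thus $1+c-\Lambda$ and $L_i-L_i^0$ both lie in $[0,2/n]$. Their difference is $G_i-\max(\Lambda-1,\Lambda\alpha_i)$. ∎

## 3. An Infinite Family of Mixed Equilibria.

We now show that the equilibria inside the window need not be finite in number.

**Theorem 3 (Infinitely Many Nash Equilibria).** *For every $n\ge2$ and $\omega\in(0,1)$, there is an $\varepsilon>0$ with the following property. Let the students be Cobb-Douglas, with $\alpha_1=\alpha_2=\omega$ and $\alpha_j>1-\varepsilon$ for all $j\ge3$. Then there are $m^*\in(0,1)$, $\gamma>0$, and $k_0$ such that, whenever $k>k_0$ and $|m-m^*|<\gamma/k$, some Nash equilibrium has students 1 and 2 each mixing over exactly $k$ efforts. In particular, the target $m^*$ has infinitely many Nash equilibria.*

For $n=2$, the only restriction on abilities is that they be equal. The proof follows a branch of equilibria whose supports grow by one point at a time. We show that the branch cannot end, and that it crosses the target $m^*$ at every large support size. The supports interlace with the kinks of the payoff; a similar interlacing occurs in the war of attrition of Décamps, Gensbittel, and Mariotti (2022).

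Write $A,B,U,r$ for the functions common to students 1 and 2. For $s\in[0,2]$, consider the two-person game in which effort $x$ against effort $y$ pays $U(x,s-y)$. The parameter $s$ stands for $nm-\sum_{j\ge3}x_j$. Let $\mathcal E$ be the compact set of pairs $e=(s,\sigma)$ such that the lottery $\sigma$ is a symmetric equilibrium at $s$. We use the continuation principle of Browder (1960) in this form:

**(B)** *No subset that is both open and closed in $\mathcal E$ contains all the points with $s=0$ and none with $s=2$.*

Indeed, by additivity and homotopy invariance, the index of the slice of such a set would be locally constant in $s$. Yet it would be $1$ at $s=0$ and $0$ at $s=2$.

Given $e\in\mathcal E$, let $\nu$ be the law of $s-X$, where $X\sim\sigma$, and let $V(x):=\int U(x,t)\,d\nu(t)$. We call the global maximizers of $V$ *peaks*. They lie in $[0,\omega]$.

Suppose that $\sigma$ has finite support $w_1<\dots<w_k$. We then call $e$ a *ladder of size $k$*, and call the atoms $z_1<\dots<z_k$ of $\nu$ its *kinks*. The function $V$ is strictly concave on intervals without kinks. At a kink $z\in(0,1)$, its derivative jumps upward by $\kappa(z)\nu\{z\}$, where
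$$\kappa(z):=\frac\omega n\Big(\frac{1-z}z\Big)^{1-\omega}=\partial_tB(z,z).$$
So no kink is a peak. (For a kink at $0$, this holds because $A'(0+)=\infty$.) Each of the $k+1$ intervals cut out by the kinks contains at most one peak.

There is thus a kink between any two support points. The reflection $x\mapsto s-x$ exchanges support points and kinks, so the two sets alternate. The ladder is *high* if $w_k>z_k$, and *low* otherwise. Exactly one of the $k+1$ intervals has no support point: the leftmost for a high ladder, and the rightmost for a low one. The ladder is *critical* if that interval contains a peak.

Let $Z_k$ be the set of high ladders of size $k$ when $k$ is odd, and of low ladders of size $k$ when $k$ is even. Put $Z_{\le k}:=Z_1\cup\dots\cup Z_k$. At $s=0$ we have $V=A$, so the only equilibrium is a high ladder of size $1$. At $s=2$ the function $V$ is strictly concave, so every equilibrium is a low ladder of size $1$. Hence $Z_1$ contains the slice $s=0$, and no $Z_k$ meets the slice $s=2$.

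**Lemma 4 (Adding a Support Point).** *Let $e$ be a ladder of size $k$. Every sufficiently close point of $\mathcal E$ is a ladder. It has the same size and type as $e$, or else $e$ is critical and it has size $k+1$ and the opposite type. Moreover, each $Z_{\le k}$ is closed, and each $Z_k$ contains a critical ladder.*

*Proof.* Let $Y$ be the finite set of peaks of $e$. If $e$ is high and has an unused peak $y$, then $y<z_1$, so $s-y>w_k=\max Y$. If $e$ is low and has an unused peak $y$, then $s-y<w_1=\min Y$. Since no kink is a peak, it follows in all cases that $Y$ and $s-Y$ are disjoint.

For a nearby equilibrium, the support lies close to $Y$, by continuity of payoffs. Its reflection lies close to $s-Y$, so the expected payoff is strictly concave around each point of $Y$. There is thus at most one support point near each point of $Y$, and weak convergence ensures one near each $w_l$. An additional support point can only appear near an unused peak. In that case, the inequalities above show that the type is reversed.

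A limit of points of $Z_{\le k}$ has at most $k$ support points, so it is a ladder. By the first assertion, it lies in $\bigcup_lZ_l$ exactly when its close neighbors do. Hence $Z_{\le k}$ is closed. If $Z_k$ contained no critical ladder, then $Z_{\le k}$ would also be open, contrary to (B). ∎

Below, the constants in $O(\cdot)$ depend only on $n$ and $\omega$. The notation $f\asymp g$ means that $f/g$ lies between two such positive constants. On the interval $I:=[\omega^2/2,(1+\omega)/2]$, write $q:=-V''$ away from the kinks. For every ladder and all $x<x'$ in $I$ that are not kinks,
$$q(x)\asymp1,\qquad |q(x)-q(x')|=O\big(x'-x+\nu[x,x']\big).\tag{7}$$
This holds because $-A''(x)$ and $-\partial_x^2B(x,t)$ are positive and smooth for $x\in I$ and $0\le t\le2$. Likewise, $\kappa\asymp1$ on $I$.

**Lemma 5 (Location of the Critical Ladders).** *There are $s^*\in(0,2)$ and a law $\nu^*$ on $[0,\omega]$ with bounded density such that, for all critical ladders of sufficiently large size $k$,*
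$$s-s^*\asymp1/k\quad\text{if the ladder is high},\qquad s^*-s\asymp1/k\quad\text{if it is low}.$$
*The distribution functions of $\nu$ and $\nu^*$ differ uniformly by $O(1/k)$.*

*Proof.* A critical ladder has $k+1$ peaks $y_l$, which satisfy
$$y_0<z_1<y_1<\dots<z_k<y_k.\tag{8}$$
Since $V=A$ to the right of $z_k$, we have $y_k=\omega$ and $\max V=A(\omega)$. All kinks are below $\omega$, so Lemma 2 and (5) give $y_0\ge r(\omega)\ge\omega^2$.

*Step 1: the $2k$ gaps in (8) are comparable.* Put $\pi_l:=\nu\{z_l\}$. From $V'(y_{l-1})=V'(y_l)=0$ we obtain $\kappa(z_l)\pi_l=\int_{y_{l-1}}^{y_l}q$. Hence $\pi_l\asymp y_l-y_{l-1}$, and summing gives $\omega-y_0\asymp1$.

The peaks have equal height, so Taylor's theorem gives
$$q(\zeta)(z_l-y_{l-1})^2=q(\zeta')(y_l-z_l)^2$$
for some $\zeta\in(y_{l-1},z_l)$ and $\zeta'\in(z_l,y_l)$. By (7), the gaps $h,h'$ on the two sides of a kink satisfy $|\log(h/h')|=O(h+h')$. The same holds at $y_1,\dots,y_{k-1}$, because reflection carries each of these support points, with its neighboring kinks, to a kink with its neighboring support points.

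The gaps sum to at most $1$. Adding the logarithmic bounds therefore shows that any two gaps have a bounded ratio. So every gap and every $\pi_l$ is $\asymp1/k$, and
$$V(x)-A(\omega)=O(k^{-2})\qquad(y_0\le x\le\omega).\tag{9}$$

*Step 2: comparison with a smooth function.* Let $\Phi(x):=\int(t-x)_+\,d\nu(t)$. Expanding $B(x,t)$ about $t=x$, with integral remainder, gives $V=A+\mathcal K\Phi$, where
$$(\mathcal Kf)(x):=\kappa(x)f(x)+\int_x^\omega\partial_t^2B(x,z)f(z)\,dz.$$
The equation $\mathcal K\Psi=A(\omega)-A$ on $[\omega^2/2,\omega]$ is a linear Volterra equation of the second kind with smooth data. It has a unique smooth solution $\Psi$, which does not depend on the ladder. Put $F:=1+\Psi'$. Evaluating the equation and its derivative at $\omega$ gives $F(\omega)=1$.

The difference $f:=\Phi-\Psi$ satisfies $\mathcal Kf=V-A(\omega)$. By (9) and Gronwall's inequality, $f=O(k^{-2})$ on $[y_0,\omega]$. Now differentiate this identity at a peak $y_l$ with $l<k$. The right side has derivative zero, and all terms on the left other than $\kappa f'$ are $O(k^{-2})$. Hence $f'(y_l)=O(k^{-2})$. Together with $F(\omega)=1$, this gives
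$$F(y_l)=\pi_1+\dots+\pi_l+O(k^{-2})\qquad(0\le l\le k).\tag{10}$$

By (10) and Step 1, for large $k$ the difference quotients of $F$ between consecutive peaks exceed a positive constant. Since $F''$ is bounded, $F'$ exceeds a positive constant on $[y_0-\eta,\omega]$, for some fixed $\eta>0$. Also, $F(y_0)=O(k^{-2})$. So $F$ has a largest zero $a^*$, and $y_0=a^*+O(k^{-2})$. Let $\nu^*$ be the law with distribution function $F$ on $[a^*,\omega]$. The claim about distribution functions follows from (10) and Step 1.

*Step 3: the sign.* Put $s^*:=a^*+\omega$. A high ladder has greatest support point $\omega$, so $s=z_1+\omega$ and
$$s-s^*=(z_1-y_0)+O(k^{-2}).$$
A low ladder has least support point $y_0$, so $s=y_0+z_k$ and
$$s^*-s=(\omega-z_k)+O(k^{-2}).$$
Both expressions are $\asymp1/k$ by Step 1. ∎

It remains to find efforts for students $3,\dots,n$, if there are any. Put $\varepsilon_j:=1-\alpha_j<\varepsilon\le1/10$. Given a ladder $e$, let $D:=s-X-X'$, where $X,X'$ are independent with law $\sigma$. Note that $D\le2$, and that $D$ is never zero. Put $C:=D_+/n$, and let $\vartheta$ equal $p$ if $D>0$ and $1$ otherwise. When the curve is $C$, student $j$'s first order condition is
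$$\frac{\alpha_j}{\varepsilon_j}(1-x)=\frac{\mathbb E\,(x+C)^{\alpha_j}}{\mathbb E\big[\vartheta\,(x+C)^{\alpha_j-1}\big]}.\tag{11}$$
On $[1/2,1]$, the right side is positive, increasing, and at most $4$. So (11) has a unique root $x_j(e)$ there, and it lies in $[1-5\varepsilon_j,1)$. Because $D$ has no atom at zero, this root is continuous on the set of ladders. Define
$$m(e):=\frac1n\Big(s+\sum_{j\ge3}x_j(e)\Big).$$

**Lemma 6 (The Rest of the Class).** *If $\varepsilon$ is small enough, then every ladder $e$ of size at least $2$ gives a Nash equilibrium $(\sigma,\sigma,x_3(e),\dots,x_n(e))$ for the target $m(e)$.*

*Proof.* Students 1 and 2 best reply by construction, so assume that $n\ge3$. We have $s=z_1+w_k<2w_k\le2\omega$. By Lemma 2 and (5), every peak $x$ is at least $r(2\omega)\ge\omega^2$. For $\delta$ below a fixed constant, (7) therefore gives
$$0\ge V(x+2\delta)+V(x-2\delta)-2V(x)\ge\delta\big(\min_I\kappa\big)\,\nu[x-\delta,x+\delta]-O(\delta^2).$$
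Averaging over $x\sim\sigma$ shows that $\mathbb P(|D|\le\delta)\le K\delta$, with $K=K(n,\omega)$. After enlarging $K$, this holds for all $\delta>0$.

Student $j\ge3$ faces the shortfall $x_j(e)+D\le3$. By Lemma 2 and (5), his best replies lie in $[1-5\varepsilon_j,1)$. On that interval, away from its kinks, his expected payoff has second derivative at most
$$-\tfrac12\alpha_j\varepsilon_j(5\varepsilon_j)^{\varepsilon_j-2}\le-\frac1{100\,\varepsilon_j}.$$
At a kink $x_j(e)+d$, its derivative jumps by at most $\mathbb P(D=d)$. The derivative vanishes at $x_j(e)$, by (11). A deviation of size $\delta$ within the interval therefore gains at most
$$\delta\,\mathbb P(|D|\le\delta)-\frac{\delta^2}{200\,\varepsilon_j}\le\Big(K-\frac1{200\,\varepsilon}\Big)\delta^2,$$
which is negative for small $\varepsilon$. ∎

*Proof of Theorem 3.* Let $D^*:=t+t'-s^*$, where $t,t'$ are independent with law $\nu^*$. Let $x_j^*$ solve (11) with $D^*$ in place of $D$, and put
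$$m^*:=\frac1n\Big(s^*+\sum_{j\ge3}x_j^*\Big)\in(0,1).$$

Consider a critical ladder $e$ of large size $k$. Its variable $D$ has the same form as $D^*$, with $(s,\nu)$ in place of $(s^*,\nu^*)$. By Lemma 5, their distribution functions differ uniformly by $O(1/k)$. For $x\in[1/2,1]$, both integrands in (11) are monotone functions of $D$ with values in $[1/4,2]$. So replacing $D$ by $D^*$ changes the right side of (11) by $O(1/k)$, uniformly in $x$ and $\alpha_j$. That side is increasing, and the left side has slope $-\alpha_j/\varepsilon_j$. Hence $x_j(e)-x_j^*=O(\varepsilon/k)$, and
$$n\big(m(e)-m^*\big)=s-s^*+O(\varepsilon/k).$$
By Lemma 5, for small $\varepsilon$ there are $\gamma>0$ and $k_0\ge2$ such that all critical ladders of size $k\ge k_0$ satisfy
$$m(e)\ge m^*+\gamma/k\quad\text{if high},\qquad m(e)\le m^*-\gamma/k\quad\text{if low}.\tag{12}$$

Fix $k>k_0$ and $|m-m^*|<\gamma/k$. Suppose that $m(e)\ne m$ for every $e\in Z_k$. The continuous function $H(e):=(-1)^k(m(e)-m)$ then has no zero on $Z_k$. By (12), it is positive at the critical ladders of $Z_{k-1}$ and negative at those of $Z_k$. Consider
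$$Z:=Z_{\le k-1}\cup\{e\in Z_k:H(e)>0\}.$$

This set is closed, because $Z_{\le k-1}$ and $Z_{\le k}$ are closed and $H$ has no zero on $Z_k$. It is also open in $\mathcal E$, by Lemma 4. Indeed, close neighbors of a point of $Z_{\le k-1}$ can leave that set only at a critical ladder of $Z_{k-1}$, and they then lie in $Z_k$ with $H>0$. A point of $Z\cap Z_k$ is not critical, so its close neighbors also lie in $Z_k$ with $H>0$.

But $Z$ contains the slice $s=0$ and misses the slice $s=2$, contrary to (B). So $m(e)=m$ for some $e\in Z_k$, and Lemma 6 supplies the required equilibrium. ∎

## 4. Concluding Remarks.

When grades and leisure are normal goods, a student who receives a larger curve takes part of the benefit as a higher grade. Since the professor fixes the mean grade, only one positive curve can occur in a pure equilibrium. This reduces the bound of $n+2$ pure equilibria to two, and every class attains the new bound on an interval of targets. Outside that interval, neither randomization nor correlation adds an equilibrium.

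Inside the interval, students can be unsure whether there will be a curve at all. Even two identical Cobb-Douglas students then have infinitely many equilibria at a suitable target. For Cobb-Douglas classes, this multiplicity has a limited effect on grades: by Corollary 2, a student's grade varies by at most $4/n$ across all equilibrium outcomes.

We have not classified all the mixed equilibria inside the window. Nor have we determined whether infinitely many can occur without the ability restrictions of Theorem 3.
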